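# OPTIMAL CONVERGENCE RATES UNDER MOTION BLUR OF VARYING LENGTH

Claude

*Autonomous unpublished manuscript*

Hall (1990) showed that restoration of a motion-blurred image saturates. If the Fourier transform of the image is bounded by a multiple of $(1+|\theta|)^{-a}$, then for every $a>4$ the minimax mean squared error at a point has order $\xi^{2/3}$, where $\xi$ is the noise level. We determine how far this rate can be improved when the length of the blur is a known smooth function of position, in one dimension and with Gaussian white noise. Among lengths in $[1/2,2]$ with slope at most $\delta\le 1/2$ we find the best possible rate, uniformly in $\delta$ and $\xi$. It improves on Hall's exactly when $\delta^3/\xi\to\infty$, and for fixed $\delta>0$ it does not saturate. For analytic periodic lengths the rate is governed by the dynamics of a circle map. Rational rotation numbers give an infinite sequence of exponents. For almost every rotation number saturation returns, but the critical smoothness of a nonconstant length is $4+1/\nu$ for an integer $\nu\ge3$. Among sinusoidal lengths of small amplitude, saturation is absent for an open dense set of mean lengths, yet sets in at $a=13/3$ for a set of nearly full measure.

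*Key words and phrases.* Boxcar deconvolution, circle diffeomorphism, minimax rate, motion blur, rotation number, saturation.

## 1. Introduction and results.

**1.1.** *Introduction and summary.* Let $t$ be an image on the line, recorded in noise after being averaged over a moving window. Hall (1990) found the best rate at which $t(0)$ can be estimated when the window has constant length. He discovered that smoothness of $t$ beyond a critical degree is of no help, and traced this to the zeros of the transfer function. His lower bound covers all estimators, so better processing cannot remove the effect.

A transfer function exists, however, only when the blur is the same everywhere, and the length of a real motion blur changes across the scene. One might expect a small, known variation to alter only the constants in Hall's theorem. We show that it can alter the rate, and we find the largest improvement it can bring.

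The relevant object is the map $T$ that sends the left end of a window to its right end. A long train of equal pulses placed along an orbit of $T$ is almost invisible if $T$ carries each pulse nearly onto the next. This happens when $T$ is a translation, and it is the cause of saturation. If the iterates of $T$ contract, no such train exists. When the length is periodic, $T$ induces a diffeomorphism of the circle, and both kinds of behaviour occur. The convergence rate then depends on the rotation number.

Sections 1.2 and 1.3 set out the model, and Section 1.4 gives the facts we need about $T$. The theorems are in Section 1.5, earlier work is discussed in Section 1.6, and Section 2 contains the proofs.

**1.2.** *Image models.* We use the continuum form of Hall's classes. Write $t(x)=(2\pi)^{-1}\int\tau(\theta)e^{-i\theta x}\,d\theta$, and for $a>1$ and $A>0$ put

$$\mathscr C(a,A)=\{t \text{ real}: |\tau(\theta)|\le A(1+|\theta|)^{-a}\text{ for all }\theta\in\mathbf R\}.$$

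No support or moment condition is imposed. Define

$$\beta=\frac{2(a-1)}{2a+1}.$$

For constant length, Hall's rates are $\xi^\beta$ if $a<4$, $\xi^{2/3}|\log\xi|^{4/3}$ if $a=4$, and $\xi^{2/3}$ if $a>4$. (The first exponent is the one obtained in his proofs; it is misprinted in his definition of $s(\xi)$.) Note that $\beta>2/3$ when $a>4$, and that $\beta\to1$ as $a\to\infty$.

**1.3.** *Image degradation models.* Call a length function $L\in C^\infty(\mathbf R)$ *admissible* if $L$ and each of its derivatives are bounded, $\inf L>0$ and $\inf(1+L')>0$. The blurred image and the data are

$$Ht(x)=\frac1{L(x)}\int_x^{x+L(x)}t(y)\,dy,\qquad dY(x)=Ht(x)\,dx+\xi^{1/2}dW(x),\quad x\in\mathbf R,$$

where $W$ is a two-sided Brownian motion. The function $L$ is known. We study

$$R(\xi;L)=\inf_{\tilde t}\ \sup_{t\in\mathscr C(a,A)}E\{\tilde t-t(0)\}^2,$$

the infimum being over all estimators. Other points are treated by translating $L$. For $0\le\delta\le\frac12$, let $\mathscr L(\delta)$ be the set of admissible $L$ with $\frac12\le L\le2$ and $|L'|\le\delta$.

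**1.4.** *The endpoint map.* The map $T(x)=x+L(x)$ is an increasing diffeomorphism of $\mathbf R$. For $m\in\mathbf Z$ put

$$x_m=T^m(0),\qquad u_m=(T^m)'(0).$$

If $L$ has period 1, the rotation number $\rho=\lim x_m/m$ exists and is positive. It equals $p/q$ if and only if the function

$$v(y)=T^q(y)-y-p \tag{1.1}$$

has a zero. Write $\langle x\rangle$ for the distance from $x$ to $\mathbf Z$. Almost every real $\rho$ satisfies, for some $c_0>0$,

$$\langle k\rho\rangle\ge c_0k^{-3/2}\qquad\text{for all }k\ge1. \tag{1.2}$$

Suppose $L$ is real-analytic with period 1, and (1.2) holds. The theorem of Herman (1979) and Yoccoz (1984) then gives a real-analytic $\psi$ such that

$$\psi'>0,\qquad\psi(0)=0,\qquad\psi(y+1)=\psi(y)+1,\qquad T(\psi(y))=\psi(y+\rho). \tag{1.3}$$

If $L$ is not constant, $\psi''$ is not identically zero. It has zeros, since $\psi'$ is periodic. Let $\nu-2$ be the largest multiplicity of a real zero of $\psi''$, so that $3\le\nu<\infty$.

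**1.5.** *Results.* We write $f\asymp g$ if $f/g$ is bounded away from zero and infinity as $\xi\to0$. The first theorem gives the largest improvement on Hall's rate that a slope of $\delta$ allows, and an example that attains it.

**THEOREM 1.** *Let $a>4$, and put*

$$r(\xi,\delta)=\begin{cases}\xi^{2/3}&\text{if }\delta^3\le\xi,\\ \delta^2(\xi/\delta^3)^\beta&\text{if }\delta^3>\xi.\end{cases}$$

*There are $c,C>0$, depending only on $a$ and $A$, such that the following hold for $0<\xi\le1$ and $0\le\delta\le\frac12$.*

(i) *$R(\xi;L)\ge c\,r(\xi,\delta)$ for every $L\in\mathscr L(\delta)$.*

(ii) *$R(\xi;L)\le C\,r(\xi,\delta)$ for $L(x)=1+(\delta/2\pi)\sin2\pi x$.*

The next theorem shows that the gain does not require a specially designed blur.

**THEOREM 2.** *Let $a>1$.*

(i) *For every admissible $L$, $\liminf_{\xi\to0}\xi^{-\beta}R(\xi;L)>0$.*

(ii) *If $L$ is admissible and either $\sum_{m\ge0}u_m<\infty$ or $\sum_{m<0}u_m<\infty$, then $R(\xi;L)\asymp\xi^\beta$.*

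(iii) *Let $L$ be a strictly stationary process with paths in $\mathscr L(\frac12)$ and $P\{L'(0)\ne0\}>0$. Suppose that, for some $r_0<\frac12$, its restrictions to $(-\infty,0]$ and $[r_0,\infty)$ are independent. Then $R(\xi;L)\asymp\xi^\beta$ for almost every path.*

We turn to periodic lengths.

**THEOREM 3.** *Let $a>4$. Let $L$ be admissible and real-analytic, with period 1 and rotation number $p/q$, and define $v$ by (1.1).*

(i) *If $v(0)\ne0$ or $v'(0)\neq0$, then $R(\xi;L)\asymp\xi^\beta$.*

(ii) *If $v$ has a zero of order $k+1\ge2$ at the origin, then $R(\xi;L)\asymp\xi^{2(a-1+k)/(2a+1+3k)}$.*

(iii) *If $v\equiv0$, then $R(\xi;L)\asymp\xi^{2/3}$.*

**THEOREM 4.** *Let $L$ be admissible, real-analytic and nonconstant, with period 1 and rotation number satisfying (1.2). Put $a_*=4+1/\nu$.*

(i) *If $a>a_*$, then $R(\xi;L)\asymp\xi^{2/3}$.*

(ii) *If $a=a_*$, then $R(\xi;L)\asymp\xi^{2/3}|\log\xi|^{4/3}$.*

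(iii) *If $1<a<a_*$, then $R(\xi;L)\ge\xi^{2/3-\kappa}$ for some $\kappa>0$ and all small $\xi$.*

These behaviours are interlaced in the simplest family.

**THEOREM 5.** *Let $a>4$, $0<\delta<1$ and $z\in\mathbf R$, and consider*

$$L(x)=\ell+(\delta/2\pi)\sin\{2\pi(x+z)\},\qquad 1\le\ell\le2.$$

(i) *For an open dense set of $\ell$, which does not depend on $a$, $R(\xi;L)\asymp\xi^\beta$.*

(ii) *Theorem 4 applies with $a_*=13/3$ for a set of $\ell$ whose Lebesgue measure tends to 1 as $\delta\to0$.*

(iii) *For each $\delta$ and all but countably many $z$, there is an $\ell$ such that*

$$\liminf_{\xi\to0}\frac{\log R(\xi;L)}{\log\xi}\le\frac23<\beta=\limsup_{\xi\to0}\frac{\log R(\xi;L)}{\log\xi}.$$

**REMARKS.** (a) By Theorem 1, Hall's lower bound survives all variations of slope $O(\xi^{1/3})$, and this tolerance cannot be enlarged. For any fixed $\delta>0$, the exponent in part (ii) tends to 1 as $a\to\infty$. That is the behaviour Hall found for out-of-focus blur.

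(b) The exponents in Theorem 3(ii) are strictly decreasing in $k$. They run from $\beta$, which is the value at $k=0$, to Hall's $2/3$, which is the limit as $k\to\infty$.

(c) The term $1/\nu$ in Theorem 4 has a simple source. In the coordinate given by $\psi$ the window has constant length, and the invisible signals are sinusoids. In the original coordinate, the sinusoid of frequency $\lambda$ is spread over many frequencies. Its largest amplitude, of order $|\lambda|^{-1/\nu}$, comes from the most degenerate zero of $\psi''$. The class $\mathscr C(a,A)$ therefore has room for larger invisible signals.

(d) All the upper bounds are attained by linear estimators. The theorems also hold for pixel data $Ht(j/n)+N(j)$, $j\in\mathbf Z$, where the $N(j)$ are independent $N(0,n\xi)$, provided $n^2\xi\ge1$. See Lemma 1 and the paragraph after it.

(e) Theorem 4 locates the critical smoothness exactly, but we have not determined the rate below it. Nor do we classify the null set of irrational rotation numbers that fail (1.2). Theorem 5(iii) shows that for these a rate exponent need not exist.

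**1.6.** *Alternative models and related literature.* Since Hall's paper, several ways around the zeros of a constant blur have been found. One is to restrict the tails of the unknown function. In density deconvolution, Groeneboom and Jongbloed (2003) and Delaigle and Meister (2011) recover the usual rates when the support is bounded on one side. Belomestny and Goldenshluger (2021) do so under moment conditions, which they show to be necessary in some cases. Without such restrictions the zeros can slow convergence [Hall and Meister (2007)]. Another way is to observe the same signal through windows of several lengths [Pensky and Sapatinas (2009)]. Here there is one record, and Hall's class is not restricted.

The closest statistical work after Hall's is that of Johnstone and Raimondo (2004). They take the signal to be periodic and the length to be constant, and show that the minimax integrated risk depends on the Diophantine properties of the length. Their operator is diagonal in the Fourier basis. In our Theorems 3–5 it is the length that is periodic, the signal is not, and the operator is not diagonal. We know of no earlier minimax rates that depend on the nonlinear dynamics of a blur.

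Several of our tools are old. Differentiating an integral equation with two variable limits and then iterating, as in (2.6), is a standard device [Apartsyn (2003)]. Sawchuk (1972) used changes of coordinates to turn varying motion blur into a convolution, and (1.3) is such a change. Circle maps control the wave equation in a periodically moving cavity in a similar way [de la Llave and Petrov (1999)]. Lemma 1 is the modulus-of-continuity principle [Donoho (1994)]. The test signal in the proof of Theorem 4 adapts Hall's. The dynamical facts behind Theorem 5 are due to Arnold (1961) and Herman (1979).

## 2. Proofs.

The letters $c$ and $C$ denote positive constants that do not depend on the image, the noise level or any scale parameter. Put $D=\lceil a\rceil$, and let $\|\cdot\|$ be the norm of $L^2(\mathbf R)$. Define

$$Kt(x)=\int_x^{T(x)}t(y)\,dy,\qquad\omega(\varepsilon)=\sup\{t(0):t\in\mathscr C(a,A),\ \|Kt\|\le\varepsilon\}.$$

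The function $\omega$ is nondecreasing, and scaling $t$ gives

$$\omega(B\varepsilon)\le B\,\omega(\varepsilon)\qquad\text{for }B\ge1. \tag{2.1}$$

Likewise, a constant factor in $A$ changes $\omega$ by at most a constant factor. We begin with four lemmas.

**LEMMA 1.** *The ratio $R(\xi;L)/\omega(\xi^{1/2})^2$ lies between two positive constants that depend only on $\inf L$ and $\sup L$. The upper bound is attained by a linear estimator.*

**PROOF.** By (2.1) we may replace $K$ by $H$ in the definition of $\omega$. Put $\varepsilon=\xi^{1/2}$. If $\|Ht\|\le\varepsilon$, any test between $t$ and $-t$ has average error probability at least $P\{N(0,1)>1\}$. Applying this to the sign of an estimator gives $R\ge c\,\omega(\varepsilon)^2$.

Let $|t|_a$ be the norm whose unit ball is $\mathscr C(a,A)$. By homogeneity,

$$|t(0)|\le\omega(\varepsilon)\{|t|_a+\varepsilon^{-1}\|Ht\|\}.$$

By the Hahn–Banach theorem, the functional $(t,Ht)\mapsto t(0)$ extends with the same bound to all pairs $(t,g)$ with $g\in L^2$. Hence there is $w\in L^2$ with $\|w\|\le\omega(\varepsilon)/\varepsilon$ and $|t(0)-\int w\,Ht|\le\omega(\varepsilon)|t|_a$. The estimator $\int w\,dY$ has mean squared error at most $2\omega(\varepsilon)^2$. $\square$

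The same proof applies to the pixel data of Remark (d), with $\|Ht\|$ replaced by $\{n^{-1}\sum_jHt(j/n)^2\}^{1/2}$. These two quantities differ by at most $n^{-1}\|(Ht)'\|\le C/n$. By (2.1), the two moduli are comparable when $\varepsilon\ge1/n$.

**LEMMA 2.** *Let $L$ be admissible, $q\ge1$, $U=T^q$ and $\sigma,h\in(0,1]$. Suppose that $|U'(x)-1|\le B\sigma$ whenever $|x-x_{nq}|\le h$ for some $n\in\mathbf Z$. Then*

$$\omega(\sigma^{3/2}h^{a+1/2})\ge c\,\sigma h^{a-1}.$$

*If $q=1$, then $c$ depends only on $a$, $A$, $B$ and upper bounds for $1/L$, $T'$ and $1/T'$.*

**PROOF.** Let $M=\sup\max(U',1/U')$, $\ell_0=\min(1,\inf L)$ and $h_1=\ell_0h/(3M^2)$. Fix a smooth real $\Psi$ supported in $[-1,1]$ with $\Psi'(0)=1$. Put

$$F(x)=\sigma h_1^a\sum_n(1-\sigma|n|)_+\,\Psi\Big(\frac{x-x_{nq}}{h_1}\Big),\qquad t=\sum_{i=0}^{q-1}(F\circ T^i)'.$$

Distinct points $x_m$ are at least $\ell_0$ apart, so $t(0)=\sigma h_1^{a-1}$.

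The function $t$ is a sum of at most $3q/\sigma$ pulses. Each is supported in an interval of length $Ch_1$ and has $j$th derivative bounded by $C\sigma h_1^{a-1-j}$ for $j\le D$. Therefore

$$|\tau(\theta)|\le Ch_1^a(1+h_1|\theta|)^{-D}\le C(1+|\theta|)^{-a}.$$

The sum over $i$ telescopes under $K$, giving $Kt=F\circ U-F$. This vanishes outside at most $C/\sigma$ intervals $|x-x_{nq}|\le Mh_1$. On the $n$th interval, only term $n$ contributes to $F(x)$ and only term $n+1$ contributes to $F(U(x))$. Their weights differ by at most $\sigma$, and the arguments of $\Psi$ differ by at most $BM\sigma$. So $|Kt|\le C\sigma^2h_1^a$ on a set of measure at most $Ch_1/\sigma$, and $\|Kt\|^2\le C\sigma^3h^{2a+1}$. Dividing $t$ by a constant completes the proof. $\square$

**LEMMA 3.** *Let $Z(x)=\int e^{-i\theta x}\mu(d\theta)$, where $|\mu|\{|\theta|\ge\lambda\}\le C(1+\lambda)^{1-a}$ for all $\lambda\ge0$. For $0<h\le1$ we may write $Z=Z_1+Z_2$, where*

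$$|Z_1^{(j)}|\le Ch^{a-1-D}\quad(0\le j\le D),\qquad|Z_2|\le Ch^{a-1}.$$

*In particular, on any interval of length $4h$, $Z$ is within $Ch^{a-1}$ of a polynomial of degree less than $D$.*

**PROOF.** Split $\mu$ at $|\theta|=1/h$. Bound the derivatives of the low-frequency part by summing over dyadic ranges, using $D>a-1$. Then apply Taylor's theorem. $\square$

The last lemma is a converse to Lemma 2 at a periodic point.

**LEMMA 4.** *Let $a>4$, and let $L$ be admissible with period 1. Suppose that $T^q(y)=y+p+\delta v_0(y)$, where $p\ge1$ is an integer and $v_0(y)=by^{k+1}+O(|y|^{k+2})$ as $y\to0$, with $b\ne0$. Assume either that $k\ge1$ and $0\le\delta\le1$, or that $k=0$, $b=1$ and $0\le\delta\le\frac12$. If $\sigma,h\in(0,1]$, and either $\sigma\le\delta h^k$ or $h=1$, then*

$$\omega(\sigma^{3/2}h^{a+1/2})\le C\sigma h^{a-1}.$$

*Here $C$ depends only on $a,A,p,q,v_0$ and an upper bound for $1/T'$.*

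**PROOF.** Let $t\in\mathscr C(a,A)$ and $\|Kt\|\le\varepsilon$.

*Step 1: Floquet decomposition.* For $|\eta|\le\pi$ put

$$Z(x,\eta)=p^{-1}\sum_j\tau(\theta_j)e^{-i\theta_jx},\qquad\theta_j=(\eta+2\pi j)/p. \tag{2.2}$$

Then $t(x)=(2\pi)^{-1}\int_{-\pi}^\pi Z(x,\eta)\,d\eta$ and $Z(x+p,\eta)=e^{-i\eta}Z(x,\eta)$. Each $Z(\cdot,\eta)$ is bounded by $C$ and satisfies the hypothesis of Lemma 3, uniformly in $\eta$.

Let $G(y)$ and $\Gamma(y,\eta)$ be the integrals of $t$ and of $Z(\cdot,\eta)$ from $y$ to $T^q(y)$. Since $G=\sum_{i<q}(Kt)\circ T^i$, we have $\|G\|\le C\varepsilon$. Also

$$G(y+np)=(2\pi)^{-1}\int_{-\pi}^\pi e^{-in\eta}\Gamma(y,\eta)\,d\eta.$$

Put $\gamma(\eta)^2=\int_{-p/2}^{p/2}|\Gamma(y,\eta)|^2dy$. Parseval's identity gives

$$\int_{-\pi}^\pi\gamma(\eta)^2d\eta=2\pi\|G\|^2\le C\varepsilon^2. \tag{2.3}$$

*Step 2: an inequality for polynomials.* Let $\mathscr P$ be the space of complex polynomials of degree at most $D$ that vanish at 0, with a fixed norm $|Q|$. Let $[f]$ denote the distance in $L^2[-1,1]$ from $f$ to the constants. For $s>0$ put $\Delta=\delta s^k$ and $w(y)=\delta v_0(sy)/s$, so that $w(y)=\Delta by^{k+1}+O(s\Delta)$ on $[-1,1]$. We claim that there is $h_0\le\frac12$ such that, for $s\le h_0$, we have $|w|\le1$ on $[-1,1]$ and

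$$\big[Q(y+w(y))-e^{i\eta}Q(y)\big]\ge c(|\eta|+\Delta)|Q|,\qquad Q\in\mathscr P. \tag{2.4}$$

Suppose first that $k\ge1$. Up to an error $O(s\Delta|Q|)$, the function in brackets is $(1-e^{i\eta})Q+\Delta by^{k+1}Q'$. For $Q\ne0$ and complex $(\alpha_1,\alpha_2)\ne0$, the polynomial $\alpha_1Q+\alpha_2y^{k+1}Q'$ is nonconstant: if $\alpha_2\ne0$, its degree is $\deg Q+k$. By compactness,

$$[\alpha_1Q+\alpha_2y^{k+1}Q']\ge c(|\alpha_1|+|\alpha_2|)|Q|.$$

If $k=0$, then up to the same error the function is $Q((1+\Delta)y)-e^{i\eta}Q(y)$. The coefficient of $y^n$ in $Q$ has been multiplied by $(1+\Delta)^n-e^{i\eta}$, whose modulus is at least $\max(\Delta,|1-e^{i\eta}|)$ for $n\geq1$. In both cases the error is absorbed when $h_0$ is small, and (2.4) follows.

*Step 3: a bound for each $\eta$.* Put $\Phi(y)=\int_0^yZ(x,\eta)\,dx$. Quasi-periodicity gives

$$e^{i\eta}\Gamma(y,\eta)=e^{i\eta}\Phi(p)+\Phi(y+\delta v_0(y))-e^{i\eta}\Phi(y).$$

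By Lemma 3, $\Phi(sy)/s=Q(y)+E(y)$ on $[-2,2]$, where $Q\in\mathscr P$ and $|E(y)|+|E'(y)|\le Cs^{a-1}$. For $|y|\le1$ the remainder satisfies

$$|E(y+w(y))-e^{i\eta}E(y)|\le C(|\eta|+\Delta)s^{a-1}.$$

It thus carries the same small factor as the right side of (2.4). The norm of $\Gamma(sy,\eta)/s$ in $L^2[-1,1]$ is at most $s^{-3/2}\gamma(\eta)$. Since $Z(0,\eta)=Q'(0)+E'(0)$, (2.4) yields

$$|Z(0,\eta)|\le C\Big\{s^{a-1}+\frac{s^{-3/2}\gamma(\eta)}{|\eta|+\delta s^k}\Big\},\qquad0<s\le h_0. \tag{2.5}$$

*Step 4: integration.* If $h>h_0$, replace $h$ by $h_0$; by (2.1) this changes only constants. We may therefore assume that $h\le h_0$, and that either $\sigma\le\delta h^k$ or $h=h_0$.

As $a>4$, we can fix $\chi$ with $1/(a-1)<\chi<1/3$. For $|\eta|>\sigma$, use (2.5) with $s=h(\sigma/|\eta|)^\chi$. Then

$$\int_{|\eta|>\sigma}s^{a-1}d\eta\le C\sigma h^{a-1},\qquad\int_{|\eta|>\sigma}s^{-3}\eta^{-2}d\eta\le Ch^{-3}\sigma^{-1}.$$

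For $|\eta|\le\sigma$, use (2.5) with $s=h$ if $\sigma\le\delta h^k$, and use $|Z|\le C$ if $h=h_0$. By (2.3) and the Cauchy–Schwarz inequality,

$$|t(0)|\le C(\sigma h^{a-1}+\varepsilon h^{-3/2}\sigma^{-1/2}).$$

Take $\varepsilon=\sigma^{3/2}h^{a+1/2}$. $\square$

**PROOF OF THEOREM 1.** If $\delta^3\le\xi$, take $\sigma=\xi^{1/3}$ and $h=1$. Otherwise take $\sigma=\delta$ and $h=(\xi/\delta^3)^{1/(2a+1)}$. In both cases

$$\delta\le\sigma,\qquad\sigma^3h^{2a+1}=\xi,\qquad(\sigma h^{a-1})^2=r(\xi,\delta).$$

Part (i) follows from Lemmas 1 and 2 with $q=B=1$. Part (ii) follows from Lemmas 1 and 4 with $p=q=1$, $k=0$ and $v_0(y)=(2\pi)^{-1}\sin2\pi y$. $\square$

**PROOF OF THEOREM 2.** (i) Apply Lemmas 1 and 2 with $q=\sigma=1$ and $h=\xi^{1/(2a+1)}$.

(ii) Let $t\in\mathscr C(a,A)$ and $g=Kt$, with $\|g\|\le\varepsilon\le1$. Then $g'=T'\cdot(t\circ T)-t$. Insert the decomposition of $t$ from Lemma 3. The derivatives of $T$ are bounded, so on any interval $[x-h,x+h]$ the function $g'$ is within $Ch^{a-1}$ of a polynomial of degree less than $D$. Hence $g$ is within $Ch^a$ of a primitive $P$ of that polynomial. By equivalence of norms on polynomials,

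$$|P'(x)|\le Ch^{-3/2}\|P\|_{L^2[x-h,x+h]}\le Ch^{-3/2}(\varepsilon+h^{a+1/2}).$$

Taking $h=\varepsilon^{2/(2a+1)}$ gives $\sup|g'|\le C\varepsilon^\beta$.

Now $u_mg'(x_m)=u_{m+1}t(x_{m+1})-u_mt(x_m)$, and $t$ is bounded. According to which series converges,

$$t(0)=-\sum_{m\ge0}u_mg'(x_m)\qquad\text{or}\qquad t(0)=\sum_{m<0}u_mg'(x_m). \tag{2.6}$$

So $\omega(\varepsilon)\le C\varepsilon^\beta$. Lemma 1 and part (i) finish the proof.

(iii) Partition the line into intervals $[s_j,s_{j+1})$ of equal length less than $\frac12-r_0$. For $m\ge1$, the event $\{x_{m-1}\in[s_j,s_{j+1})\}$ is determined by the restriction of $L$ to $(-\infty,s_{j+1}]$. On that event the same restriction determines $x_m$ and $L'(x_0),\dots,L'(x_{m-1})$, and moreover $x_m>s_{j+1}+r_0$. Conditionally on the restriction, $L'(x_m)$ therefore has the law of $L'(0)$. Thus the $L'(x_m)$, $m\ge0$, are independent and identically distributed.

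Stationarity gives $EL'(0)=E\{L(1)-L(0)\}=0$. By the strong law and the strict form of Jensen's inequality,

$$m^{-1}\log u_m\to E\log\{1+L'(0)\}<0$$

almost surely. Now apply (ii). $\square$

**PROOF OF THEOREM 3.** (i) Put $S(y)=y+v(y)$. Then $u_{nq}=(S^n)'(0)$, and $u_{nq+i}\le Cu_{nq}$ for $0\le i<q$. If $v(0)=0\ne v'(0)$, then $u_{nq}=S'(0)^n$, which decays geometrically in one direction.

If $v(0)\ne0$, let $I$ be the interval with ends $0$ and $S(0)$. The intervals $S^nI$ have disjoint interiors and lie between two consecutive zeros of $v$, so $\sum_n|S^nI|\le1$. Since $\log S'$ is Lipschitz, the chain rule shows that $\log(S^n)'$ oscillates on $I$ by at most $C\sum_{i<n}|S^iI|\le C$. Hence $u_{nq}\le C|S^nI|/|I|$ for $n\ge0$, which is summable. In both cases Theorem 2(ii) applies.

(ii) Here $x_{nq}=np$, and $|(T^q)'(x)-1|\le Bh^k$ when $|x-np|\le h\le1$. Apply Lemmas 1, 2 and 4 with $\delta=1$, $v_0=v$, $h=\xi^{1/(2a+1+3k)}$ and $\sigma=h^k$.

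(iii) Apply the same lemmas with $\delta=0$, $v_0(y)=y$, $h=1$ and $\sigma=\xi^{1/3}$. $\square$

**PROOF OF THEOREM 4.** Let $\phi=\psi^{-1}$. For $t\in L^2$ put $t^\psi=\psi'\cdot(t\circ\psi)$, and let $\tau^\psi$ be its Fourier transform. The map $t\mapsto t^\psi$ is an isomorphism of $L^2$. By (1.3), $Kt(\psi(y))=\int_y^{y+\rho}t^\psi$, so

$$c\|Kt\|^2\le\int|\tau^\psi(\lambda)|^2\,\frac{\sin^2(\rho\lambda/2)}{\lambda^2}\,d\lambda\le C\|Kt\|^2. \tag{2.7}$$

Define $Z$ by (2.2) with $p=1$, extended periodically in $\eta$. In the $L^2$ sense, $Z(x,\eta)=\sum_nt(x+n)e^{in\eta}$. The corresponding function for $t^\psi$ is therefore $\psi'(y)Z(\psi(y),\eta)$. Taking Fourier coefficients, and writing $\equiv$ for congruence modulo $2\pi$, we obtain almost everywhere

$$\tau^\psi(\lambda)=\int_0^1Z(x,\lambda)e^{i\lambda\phi(x)}dx, \tag{2.8}$$

$$\tau(\theta)=\sum_{\lambda\equiv\theta}\tau^\psi(\lambda)I(\lambda,\theta),\qquad I(\lambda,\theta)=\int_0^1e^{i\{\theta\psi(y)-\lambda y\}}dy. \tag{2.9}$$

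*Upper bounds.* Let $a\ge a_*$, $t\in\mathscr C(a,A)$ and $\|Kt\|\le\varepsilon$. By (2.8), $|\tau^\psi|\le C$. Also

$$\int_{|\lambda|\ge\Lambda}|\tau^\psi|^2\le C\Lambda^{1-2a},\qquad\Lambda\ge1. \tag{2.10}$$

To see this, split $t=t_1+t_2$ at frequency $\Lambda$. The high-frequency part has $\|t_2^\psi\|^2\le C\Lambda^{1-2a}$. The chain rule gives $\|(t_1^\psi)^{(D)}\|^2\le C\Lambda^{2D+1-2a}$, and (2.10) follows from Plancherel's theorem. In particular $\tau^\psi$ is integrable, and $|t(0)|\le C\int|\tau^\psi|$.

Let $\Lambda_0$ be a large constant. For $\Lambda\ge\Lambda_0$ put $M=\Lambda^{1/\nu}$ and $\mathscr B=\{\Lambda\le|\lambda|<2\Lambda\}$. The main step is to show that, for almost every $\lambda\in\mathscr B$,

$$|\tau^\psi(\lambda)|\le CM\Lambda^{-a}+\sum_{0<|k|\le M}|\tau^\psi(\lambda+2\pi k)|. \tag{2.11}$$

Let $y_*$ be a zero of $\psi''$ of multiplicity $\nu-2$, and put $x_*=\psi(y_*)$. Then $|\phi'(x)-\phi'(x_*)|\le C\langle x-x_*\rangle^{\nu-1}$. Fix a smooth $\alpha$ supported in $[-1,1]$ with $0\le\alpha\le\alpha(0)=1$, and put

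$$P(y)=\sum_k\alpha(k/M)e^{2\pi ik(y-y_*)}.$$

By Poisson summation, $|P^{(j)}(y)|\le C_{j,N}M^{j+1}(1+M\langle y-y_*\rangle)^{-N}$ for all $j$ and $N$. From (2.8),

$$\sum_k\alpha(k/M)e^{-2\pi iky_*}\tau^\psi(\lambda+2\pi k)=\sum_{\theta\equiv\lambda}\tau(\theta)d(\theta), \tag{2.12}$$

where

$$d(\theta)=\int_0^1P(\phi(x))e^{i\{\lambda\phi(x)-\theta x\}}dx.$$

Choose $\theta_0\equiv\lambda$ with $|\theta_0-\lambda\phi'(x_*)|\le\pi$. The numbers $d(\theta_0+2\pi n)$ are the Fourier coefficients of the periodic function $V(x)=P(\phi(x))e^{i\{\lambda\phi(x)-\theta_0x\}}$. Because $\Lambda=M^\nu$,

$$|\lambda\phi'(x)-\theta_0|\le CM(1+M\langle x-x_*\rangle)^{\nu-1}.$$

Hence $\int_0^1|V|^2\le CM$ and $\int_0^1|V'|^2\le CM^3$. The Cauchy–Schwarz inequality with weights $M^2+n^2$ now gives

$$\sum_{\theta\equiv\lambda}|d(\theta)|\le CM^{-1/2}M^{3/2}=CM.$$

Put $c_1=\frac12\inf\phi'$. The terms on the right of (2.12) with $|\theta|\ge c_1\Lambda$ contribute at most $CM\Lambda^{-a}$. If $|\theta|<c_1\Lambda$, the phase in $d(\theta)$ has derivative at least $c_1\Lambda$ in modulus. Each integration by parts then gains a factor $CM/\Lambda\le C\Lambda^{-2/3}$, and periodicity removes the boundary terms. So $|d(\theta)|\le C\Lambda^{-a}$ for these $\theta$, while $\sum_{\theta\equiv\lambda}|\tau(\theta)|\le C$. Isolating the term $k=0$ in (2.12) proves (2.11).

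Let $\varepsilon_\Lambda^2$ be the part of the integral in (2.7) over $\Lambda/2\le|\lambda|\le4\Lambda$. For $\sigma>0$, let $\mathscr N$ be the set of points of $\mathscr B$ within $\sigma$ of $(2\pi/\rho)\mathbf Z$. Its measure is at most $C\sigma\Lambda$. We claim that

$$\int_{\mathscr B}|\tau^\psi|\le C\big(\sigma M\Lambda^{1-a}+\varepsilon_\Lambda\Lambda^{3/2}\sigma^{-1/2}\big). \tag{2.13}$$

The integral of $\lambda^2/\sin^2(\rho\lambda/2)$ over $\mathscr B\setminus\mathscr N$ is at most $C\Lambda^3/\sigma$. By Cauchy–Schwarz, that set contributes at most the second term. If $\sigma\ge M^{-2}$, then (2.10) gives

$$\int_{\mathscr N}|\tau^\psi|\le C\sigma^{1/2}\Lambda^{1-a}\le C\sigma M\Lambda^{1-a}.$$

If $\sigma<M^{-2}$, integrate (2.11) over $\mathscr N$. Its first term contributes at most $C\sigma M\Lambda^{1-a}$. Let $\lambda\in\mathscr N$ and $0<|k|\le M$. For large $\Lambda_0$ we have $\Lambda/2\le|\lambda+2\pi k|\le4\Lambda$ and, by (1.2),

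$$|\sin\{\rho(\lambda+2\pi k)/2\}|\ge2\langle k\rho\rangle-\rho\sigma/2\ge\langle k\rho\rangle.$$

Therefore

$$\int_{\mathscr N}|\tau^\psi(\lambda+2\pi k)|\,d\lambda\le C(\sigma\Lambda)^{1/2}\Lambda\,\varepsilon_\Lambda/\langle k\rho\rangle.$$

The points $k\rho$, $|k|\le M$, are at least $cM^{-3/2}$ apart modulo 1. So

$$\sum_{0<|k|\le M}\langle k\rho\rangle^{-1}\le CM^{3/2}\log(2M)\le CM^2\le C/\sigma.$$

This proves (2.13) for every $\sigma>0$. Minimising over $\sigma$, we obtain

$$\int_{\mathscr B}|\tau^\psi|\le C\varepsilon_\Lambda^{2/3}\Lambda^{(a_*-a)/3}. \tag{2.14}$$

On $|\lambda|<\Lambda_0$, the same splitting and the bound $|\tau^\psi|\le C$ give a contribution of at most $C\inf_\sigma(\sigma+\varepsilon\sigma^{-1/2})\le C\varepsilon^{2/3}$. Now sum over $\Lambda=2^n\Lambda_0$, $n\ge0$, noting that $\sum\varepsilon_\Lambda^2\le C\varepsilon^2$. If $a>a_*$, (2.14) gives $\omega(\varepsilon)\le C\varepsilon^{2/3}$.

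If $a=a_*$, the blocks with $\Lambda>1/\varepsilon$ contribute at most $C\varepsilon^{a-1}$, by (2.10). There are $O(|\log\varepsilon|)$ other blocks, so (2.14) and Hölder's inequality give $\omega(\varepsilon)\le C\varepsilon^{2/3}|\log\varepsilon|^{2/3}$. Lemma 1 yields the upper bounds in (i) and (ii).

*Lower bounds.* Let $a>1$. We first show that

$$(1+|\theta|)^a|I(\lambda,\theta)|\le C|\lambda|^{a-1/\nu}\qquad\text{if }\theta\equiv\lambda\text{ and }|\lambda|\ge\pi/\rho. \tag{2.15}$$

Van der Corput's lemma states that if a smooth real $f$ satisfies $|f^{(j)}|\ge\mu$ on an interval, where $j\ge2$, then the integral of $e^{if}$ over that interval has modulus at most $C_j\mu^{-1/j}$ [Stein (1993), Chapter VIII]. Divide $[0,1]$ into finitely many intervals, on each of which some $|\psi^{(j)}|$ with $2\le j\le\nu$ is bounded away from zero. Then $|I|\le C(1+|\theta|)^{-1/\nu}$, which gives (2.15) when $|\theta|\le2|\lambda|/\inf\psi'$. For larger $|\theta|$, the phase has derivative at least $c|\theta|$ in modulus and the integrand is periodic. Integration by parts then gives $|I|\le C(1+|\theta|)^{-D}$, and (2.15) follows.

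For small $\varepsilon$ put

$$J=\lfloor\varepsilon^{-1/(a+5)}\rfloor,\qquad w_j=j^{1/\nu-a},\qquad\Sigma=\sum_{j=1}^Jjw_j^{1/2}=\sum_{j=1}^Jj^{-1+(a_*-a)/2},$$

and let $\sigma=(\varepsilon^2/\Sigma)^{1/3}$ and $\sigma_j=\sigma jw_j^{-1/2}$. Define a real image $t$ by setting $\tau^\psi=w_j$ within distance $\sigma_j$ of $\pm2\pi j/\rho$, for $1\le j\le J$, and $\tau^\psi=0$ elsewhere.

Condition (1.2) implies $\langle n/\rho\rangle\ge cn^{-3/2}$ for $n\ge1$. The centres of these $2J$ intervals are therefore at least $cJ^{-3/2}$ apart modulo $2\pi$. On the other hand,

$$\sigma_j\le\varepsilon^{2/3}J^{1+a/2}\le\varepsilon^{1/6}J^{-3/2}.$$

So for small $\varepsilon$ the intervals are disjoint modulo $2\pi$, and the sum in (2.9) has at most one nonzero term. By (2.15), $|\tau(\theta)|\le C(1+|\theta|)^{-a}$. By (2.7) and Fourier inversion,

$$\|Kt\|^2\le C\sum_jw_j^2\sigma_j^3j^{-2}=C\sigma^3\Sigma=C\varepsilon^2,\qquad\psi'(0)t(0)=\frac2\pi\sum_j\sigma_jw_j=\frac2\pi(\varepsilon\Sigma)^{2/3}.$$

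Lemma 1, with $\varepsilon=\xi^{1/2}$, gives $R\ge c\,\xi^{2/3}\Sigma^{4/3}$. Finally, $\Sigma$ has order $1$, $\log J$ or $J^{(a_*-a)/2}$ according as $a>a_*$, $a=a_*$ or $a<a_*$. This proves all three lower bounds. $\square$

**PROOF OF THEOREM 5.** Write $T_\ell$, $v_\ell$ and $\rho(\ell)$ to show the dependence on $\ell$. Changing $z$ conjugates $T_\ell$ by a translation, so it does not affect $\rho$ or $\nu$. The function $\rho(\ell)$ is continuous and nondecreasing, and is strictly increasing at points where its value is irrational [Katok and Hasselblatt (1995), Section 11.1]. It equals 1 near $\ell=1$ and 2 near $\ell=2$.

(i) No iterate of $T_\ell$ is a translation, for otherwise the entire function $T_\ell$ would be injective on $\mathbf C$ and hence affine. So if $\rho(\ell)=p/q$, the function $v_\ell$ has a zero but does not vanish identically. Since $v_\ell(y)$ is strictly increasing in $\ell$, a zero persists when $\ell$ moves slightly in at least one direction. Each rational value of $\rho$ is thus taken on a nondegenerate closed interval, which we call a locking interval.

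An interval of $\ell$ on which $\rho$ is constant lies in a locking interval. One on which $\rho$ is not constant contains a locking interval. The interiors of the locking intervals are therefore dense. In each of them $v_\ell(0)$ vanishes for at most one $\ell$, and Theorem 3(i) applies to all the others.

(ii) Take $z=0$. The set of $\rho\in[1,2]$ that satisfy (1.2) with a given $c_0$ is compact and has measure at least $1-6c_0$. Let $\mathscr E$ be its preimage in $[1,2]$ under $\ell\mapsto\rho(\ell)$.

We use Arnold's (1961) local theorem. It states that an analytic circle map with rotation number $\rho$ satisfying (1.2), which is close enough to the rotation by $\rho$ on a fixed complex strip, has a conjugacy as close as we please to the identity on a smaller strip. The closeness required depends on $\rho$ only through $c_0$. Since $|\ell-\rho(\ell)|\le\delta/2\pi$, it follows that $\psi$ tends to the identity in every $C^r$ norm as $\delta\to0$, uniformly for $\ell\in\mathscr E$.

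Differentiating $\psi(y+\rho)-\psi(y)=L(\psi(y))$ twice gives

$$\psi''(y+\rho)-\psi''(y)=\delta\{-2\pi\sin2\pi y+o(1)\}$$

in every $C^r$ norm. Divide the $k$th Fourier coefficient by $e^{2\pi ik\rho}-1$, whose modulus is at least $4c_0|k|^{-3/2}$. As $\psi''$ has mean zero, we obtain

$$\delta^{-1}\psi''(y)=\frac{\pi\cos(2\pi y-\pi\rho)}{\sin\pi\rho}+o(1)$$

in $C^1$, uniformly on $\mathscr E$. For small $\delta$ all zeros of $\psi''$ are therefore simple, so $\nu=3$ throughout $\mathscr E$.

For $\ell\in\mathscr E$ and any $\ell'$, we have $\phi\circ T_{\ell'}\circ\psi(y)=\phi(\psi(y+\rho)+\ell'-\ell)$, where $\psi$ and $\rho$ belong to $\ell$. This differs from $y+\rho$ by at most $|\ell'-\ell|\sup\phi'$. So $\rho(\cdot)$ is Lipschitz on $\mathscr E$ with constant $1+o(1)$, and $\mathscr E$ has measure at least $1-6c_0-o(1)$. Since $c_0$ is arbitrary, (ii) follows.

(iii) Let $\mathscr K$ be the nonempty compact set of $\ell\in[1,2]$ near which $\rho$ is not constant. By the argument in (i), the endpoints of locking intervals are dense in $\mathscr K$. So are the points at which $\rho(\ell)$ satisfies (1.2) for some $c_0$.

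There are countably many endpoints, and for each the function $v_\ell$ has countably many zeros. For all but countably many $z$, therefore, $v_\ell(0)\ne0$ at every endpoint, and $\omega(\varepsilon)$ has order $\varepsilon^\beta$ there. At the points satisfying (1.2), Theorem 4 and Lemma 1 give $\omega(\varepsilon)\ge c\varepsilon^{2/3}$ for small $\varepsilon$.

Changing $\ell$ to $\ell'$ changes $Kt$ by at most $C|\ell-\ell'|$ in $L^2$, uniformly on $\mathscr C(a,A)$. By (2.1), $\omega(\varepsilon)$ is continuous in $\ell$ for each $\varepsilon$. For every $n\ge2$, each of the conditions

$$\frac{\log\omega(\varepsilon)}{\log\varepsilon}>\beta-\frac1n\ \text{ for some }\varepsilon<\frac1n,\qquad\frac{\log\omega(\varepsilon)}{\log\varepsilon}<\frac23+\frac1n\ \text{ for some }\varepsilon<\frac1n$$

thus defines a dense, relatively open subset of $\mathscr K$. By Baire's theorem some $\ell$ satisfies all of them. Lemma 1 and Theorem 2(i) now give (iii). $\square$
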